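# Sharp Sample Complexity of Peer-to-Peer Federated Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples per node the peer-to-peer federated learning algorithm of Lalitha, Kilinc, Javidi and Koushanfar needs before every node identifies the best model. For every strongly connected aperiodic network we prove upper and lower bounds that match up to universal constants and an additive mixing time. They hold both for bounded likelihoods and for sub-Gaussian log-likelihood ratios. In the sub-Gaussian case we also determine, up to a universal constant, the smallest separation between models that can be resolved in each round.

For doubly stochastic weights we obtain the optimal bound in terms of the spectral gap. For lazy symmetric weights and sub-Gaussian ratios, the cost of decentralization is governed by the cover time of the random walk on the network. With the number of models and the confidence fixed, the nodes match a central server up to a constant factor if and only if the server's sample size per node is at least of the order of the cover time.

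## 1 Introduction

In federated learning, devices train a common model without sharing their data (McMahan et al., 2017). Lalitha et al. (2019) studied a version with no server, in which each of $N$ nodes alternates a Bayesian update with geometric averaging of its neighbors' beliefs. Their main theorem states that, with probability $1-\delta$, all nodes select a best one of $M$ models once each node has

$$n\ \ge\ \frac{16\,C\log(NM/\delta)}{K^2\,(1-\lambda_{\max}(W))} \tag{1}$$

samples. Here $C$ bounds the log-likelihood ratios, $K$ is the separation between the best models and the others, and $\lambda_{\max}(W)$ is the second eigenvalue of the weight matrix. Remark 2 records two corrections to this statement.

The algorithm comes from the literature on social learning. For doubly stochastic weights with spectral gap $\gamma$, the sharpest finite-sample guarantee we know under the same assumptions follows from the method of Shahrampour et al. (2016) and Nedić et al. (2017a). With a union bound over models, it has order

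$$\frac{C^2\log(M/\delta)}{K^2}+\frac{C\log N}{K\gamma}. \tag{2}$$

Nedić et al. (2017b) and Wu and Uribe (2023) treat continuous parameter sets, and control the network through the same $\ell_1$ mixing estimate. Other work fixes the instance and lets $n\to\infty$. It gives large deviation rates (Lalitha et al., 2018) and compares decentralized with centralized error probabilities (Scala et al., 2026; Carpentiero et al., 2026).

We leave the algorithm unchanged and prove the following.

- **Every network.** Theorem 1 gives upper and lower bounds for each weight matrix, including those of directed graphs. The likelihoods need not be bounded.
- **The optimal spectral bound.** Theorem 2 replaces (1) and (2) by
$$\frac{C^2\log(M/\delta)}{NK^2}+\frac{C}{K\gamma}\log\Big(1+\sqrt{\gamma\log(NM/\delta)}\Big)+\frac{\log N}{\gamma}, \tag{3}$$
and shows that a single network attains all three terms. For small $\gamma$, the coefficient of $C/K$ grows as $\gamma^{-1/2}$ instead of $\gamma^{-1}$.
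- **The cover time.** Theorem 3 gives a necessary and sufficient condition for a speedup linear in $N$, for sub-Gaussian ratios on every lazy symmetric network.

**Example 1 (Sensors on a grid).** Place the nodes on a two-dimensional torus with lazy random walk weights. Fix $M$ and $\delta$, and let $K/C=1/N$. Bound (1), read with $C^2$ in place of $C$, has order $N^3\log N$. Bound (2) has order $N^2\log N$. The true worst-case order is $N\log N$ (Section 5).

The factor $1/N$ in (3) comes from independence across nodes and agrees with the known error exponents. The main change is in the network terms. Earlier proofs bound the disagreement between nodes by its largest possible value. We split it into a drift and a fluctuation. Global learnability makes every local drift nonnegative, so the drift costs only a mixing time. The fluctuation is a random field, which we estimate from both sides.

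Related fields have been studied in noisy consensus. Jadbabaie and Olshevsky (2015) express mean-square disagreement through hitting times, and the link between noisy averaging and the Gaussian free field is known from harness processes (Ferrari and Niederhauser, 2006). The link between the free field and the cover time is the theorem of Ding et al. (2012). The symmetrization, contraction and moment arguments that we use are classical (Ledoux and Talagrand, 1991).

**Notation.** We write $[N]=\{1,\dots,N\}$. For a vector $x$, $|x|_2$ and $|x|_\infty$ are the usual norms and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. For a random variable $Z$, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\preceq$ is the positive semidefinite order. The letters $\varepsilon$ and $g$ denote arrays of independent uniform signs and independent standard Gaussians.

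## 2 Problem Setup

### 2.1 The Model

There are $N\ge2$ nodes and a parameter set $\Theta$ with $M\ge2$ elements. In round $k$, node $i$ draws $X_i^{(k)}\sim\mathsf P_i$ and a label $Y_i^{(k)}\sim f_i(\cdot\mid X_i^{(k)})$. Samples are independent across rounds and nodes. Node $i$ knows positive likelihood functions $l_i(y;\theta,x)$, which may be misspecified. Its losses

$$\mathcal L_i(\theta)=\mathbb E_{\mathsf P_i}D_{\rm KL}\big(f_i(\cdot\mid X_i)\,\|\,l_i(\cdot;\theta,X_i)\big)$$

are assumed finite. Let $\Theta^*=\bigcap_i\arg\min_\theta\mathcal L_i(\theta)$. The following is the global learnability assumption of Lalitha et al. (2019).

**Assumption 1.** The set $\Theta^*$ is nonempty.

Fix $\theta^*\in\Theta^*$ and define

$$z_j^{(k)}(\psi)=\log\frac{l_j(Y_j^{(k)};\theta^*,X_j^{(k)})}{l_j(Y_j^{(k)};\psi,X_j^{(k)})},\qquad I_j(\psi)=\mathbb E z_j^{(k)}(\psi)=\mathcal L_j(\psi)-\mathcal L_j(\theta^*)\ge0 .$$

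### 2.2 The Communication Network

Node $i$ gives weight $W_{ij}$ to node $j$, where $W$ is a row-stochastic matrix.

**Assumption 2.** The matrix $W$ is irreducible and aperiodic.

Let $v$ be the stationary distribution of $W$, and put $\Pi=\mathbf 1v^{\mathsf T}$ and $G^{(n)}=\sum_{k=1}^nW^k$. We measure mixing by the separation time

$$\tau=\min\{t\ge1:\ (W^t)_{ij}\ge v_j/2\ \text{ for all } i,j\}.$$

Since $W\Pi=\Pi$, the same inequalities hold for all $t\ge\tau$. Finally, put

$$K(\psi)=\sum_jv_jI_j(\psi),\qquad K(\Theta)=\min_{\psi\notin\Theta^*}K(\psi).$$

### 2.3 The Learning Criterion

Let $\hat\theta_i^{(n)}$ be the estimate of node $i$ in round $n$. Call round $n$ *good* for a class $\mathcal F$ of instances if every instance in $\mathcal F$ satisfies

$$\mathsf P\big(\exists\, i\in[N]:\ \hat\theta_i^{(n)}\notin\Theta^*\big)\le\delta,$$

and *bad* otherwise. The *sample complexity* $n_{\mathcal F}$ is the least $n\ge1$ such that all rounds from $n$ on are good.

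We assume $\delta\le1/200$. For larger $\delta$, our upper bounds apply with $\delta=1/200$, which changes only constants. We write

$$p=\log(M/\delta),\qquad p_N=\log(NM/\delta).$$

## 3 Peer-to-peer Federated Learning Algorithm

**Algorithm 1** (Lalitha et al., 2019). Start from uniform beliefs $\rho_i^{(0)}$. In round $k$, each node $i$ does the following.

1. Form $b_i^{(k)}(\theta)\propto l_i(Y_i^{(k)};\theta,X_i^{(k)})\,\rho_i^{(k-1)}(\theta)$ and send it to its out-neighbors.
2. Set $\rho_i^{(k)}(\theta)\propto\prod_jb_j^{(k)}(\theta)^{W_{ij}}$.
3. Output $\hat\theta_i^{(k)}\in\arg\max_\theta\rho_i^{(k)}(\theta)$, breaking ties arbitrarily.

Let $\Lambda_i^{(n)}(\psi)=\log\big(\rho_i^{(n)}(\theta^*)/\rho_i^{(n)}(\psi)\big)$. The first two steps give $\Lambda^{(k)}=W(\Lambda^{(k-1)}+z^{(k)})$, so

$$\Lambda^{(n)}(\psi)=\sum_{k=1}^nW^kz^{(n-k+1)}(\psi),\qquad \mathbb E\Lambda^{(n)}(\psi)=G^{(n)}I(\psi). \tag{4}$$

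## 4 Analysis of Learning Algorithm

Fix $C,K>0$ and write $\kappa=K/C$.

**Assumption 3.** One of the following holds.

- *Bounded likelihoods:* $\alpha<l_i(y;\theta,x)<L$ for all arguments, with $\alpha>0$ and $\log(L/\alpha)\le C$.
- *Sub-Gaussian ratios:* $\mathbb E\exp\big(t(z_j^{(k)}(\psi)-I_j(\psi))\big)\le e^{C^2t^2/2}$ for all $t\in\mathbb R$ and all $j,\psi$.

Among the instances satisfying Assumption 1 and $K(\Theta)\ge K$, let $\mathcal B$ be those that meet the first condition and $\mathcal S$ those that meet the second. The class $\mathcal B$ is that of Lalitha et al. (2019). Hoeffding's lemma gives $\mathcal B\subset\mathcal S$. The sub-Gaussian condition also covers Gaussian linear regression with bounded features.

For $\xi\in\{\varepsilon,g\}$, with independent vectors $\xi_1,\xi_2,\ldots\in\mathbb R^N$, define

$$U^{(n)}=\sum_{k=1}^nW^k\xi_k,\qquad \eta=\sum_{k\ge1}(W^k-\Pi)\xi_k,\qquad \Delta^\xi=\|\operatorname{osc}\eta\|_p .$$

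The series converges because $W^k-\Pi$ decays geometrically. We call $\eta$ the *disagreement field*. The number $\Delta^\xi$ depends only on $W$ and $p$.

**Theorem 1.** Let $W$ satisfy Assumption 2, and let $(\mathcal F,\xi)$ be $(\mathcal B,\varepsilon)$ or $(\mathcal S,g)$.

(a) Suppose that
$$n\ge\max\Big\{\frac{224^2\,|v|_2^2\,p}{\kappa^2},\ \frac{224\,\Delta^\xi}{\kappa},\ 2\tau\Big\}.$$
Then for every instance in $\mathcal F$, with probability at least $1-\delta$,
$$\rho_i^{(n)}(\psi)\le e^{-nK/8}\rho_i^{(n)}(\theta^*)\quad\text{for all } i\in[N] \text{ and } \psi\notin\Theta^*.$$

(b) We have
$$n_{\mathcal F}+\tau\ \asymp\ \frac{|v|_2^2\,p}{\kappa^2}+\frac{\Delta^\xi}{\kappa}+\tau .$$
For $\mathcal F=\mathcal B$, the lower bound assumes $\kappa\le c_0|v|_2^2/|v|_\infty$, where $c_0\in(0,1/160]$ is universal. For doubly stochastic $W$ this condition reads $\kappa\le c_0$.

(c) For $\xi=g$ and any $n\ge1$, let
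$$\Psi_n=\max_j\Big\|\max_i\frac{v_j\,|U_i^{(n)}|}{G^{(n)}_{ij}}\Big\|_p,$$
with $\Psi_n=\infty$ if $G^{(n)}$ has a zero entry. Round $n$ is good for $\mathcal S$ if $\kappa>14\Psi_n$, and bad if $\kappa<\Psi_n/40$.

Appendix A contains the proof.

**Remark 1.** The three terms in (b) are the statistical cost of the pooled data, the cost of disagreement, and the time information needs to spread. Earlier analyses use $\max_i\sum_{k,j}|(W^k)_{ij}-v_j|$ in place of $\Delta^\varepsilon$. That quantity is the largest value of $|\eta|_\infty$ over all choices of signs. Part (c) has no additive term and also covers the rounds before mixing.

**Remark 2.** Bound (1) needs two corrections. First, $C$ should be $C^2$: if $C\to\infty$ with $\kappa$ fixed, then (1) tends to zero while the lower bound in (b) is unchanged. Second, eigenvalues alone do not control directed networks. The reversed winning-streak chain (Levin and Peres, 2017) has $\lambda_{\max}(W)=0$ and a node of stationary weight $1/2$, yet that node's data need at least $N-2$ rounds to reach all other nodes.

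**Remark 3.** Suppose the priors are nonuniform, with log-ratios bounded by $\beta_0$. This shifts (4) by at most $\beta_0$, so the estimates in (a) remain correct if also $n>8\beta_0/K$.

Samples within a round may also be arbitrarily dependent across nodes. By convexity of the exponential, each coordinate of $W^k(z-I)$ is still $C$-sub-Gaussian. Chernoff's bound and (8) below then show that $n\ge\max\{2\tau,\,32p_N/\kappa^2\}$ suffices.

### 4.1 Optimal Bound in Terms of the Spectral Gap

For $0<\gamma\le1$, let $\mathcal W_\gamma$ be the set of doubly stochastic $N\times N$ matrices with $\|W-\Pi\|_{\rm op}\le1-\gamma$. For symmetric positive semidefinite $W$, this means $\lambda_{\max}(W)\le1-\gamma$. The three terms of (3) are

$$T_1=\frac{p}{N\kappa^2},\qquad T_2=\frac{\log(1+\sqrt{\gamma p_N})}{\kappa\gamma},\qquad T_3=\frac{\log N}{\gamma}.$$

**Theorem 2.** Every $W\in\mathcal W_\gamma$ satisfies $n_{\mathcal B}\lesssim T_1+T_2+T_3$. Conversely, if $N^{-3}\le\gamma\le1/4$, there is a symmetric positive semidefinite $W\in\mathcal W_\gamma$ such that
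$$n_{\mathcal B}\gtrsim T_1+T_2+T_3$$
for all $M$, all $\delta\le 1/200$ and all $\kappa\le c_0$.

Appendix B contains the proof.

**Remark 4.** Bound (3) never exceeds a constant times (2). Indeed, $\kappa\le1$ for every nontrivial instance in $\mathcal B$, which handles $T_1$ and $T_3$. If $\gamma p_N\le N^2$, then $T_2\le\log(1+N)/(\kappa\gamma)$. If $\gamma p_N>N^2$, then $p_N\le2p$ and

$$T_2\le\frac{\sqrt{\gamma p_N}}{\kappa\gamma}\le\frac{p_N}{N\kappa}\le2T_1. \tag{5}$$

### 4.2 Linear Speedup and the Cover Time

A server that pools all the data corresponds to $W=\mathbf 1\mathbf 1^{\mathsf T}/N$. By Theorem 1, its sample complexity per node has order $1+n_c$, where

$$n_c=\frac{p}{N\kappa^2}.$$

Now consider the Markov chain with a general transition matrix $W$. Let $t_{\rm hit}$ be its largest expected hitting time. Let $t_{\rm cov}$ be the expected time to visit all nodes, from the worst starting node. Put

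$$t_*=t_{\rm hit}+t_{\rm cov}/p .$$

**Theorem 3.** Let $N\ge3$, and let $W$ be symmetric and irreducible with $W_{ii}\ge1/2$ for all $i$. Then $\Delta^g\asymp\sqrt{(t_{\rm cov}+p\,t_{\rm hit})/N}$, and

$$n_{\mathcal S}+\tau\ \asymp\ n_c+\sqrt{n_ct_*}+\tau . \tag{6}$$

Moreover,

$$\Big(1+\frac{t_*}{n_c}\Big)^{2/5}\ \lesssim\ \frac{n_{\mathcal S}}{n_c}\ \lesssim\ 1+\frac{t_*}{n_c}. \tag{7}$$

In particular, along any sequence of such networks and parameters, $n_{\mathcal S}=O(n_c)$ if and only if $t_*=O(n_c)$.

Appendix C contains the proof. For fixed $M$ and $\delta$, the threshold $t_*$ has the order of $t_{\rm cov}$, since $t_{\rm hit}\le t_{\rm cov}$.

**Remark 5.** The upper bounds in Theorem 3 hold for $\mathcal B$ because $\mathcal B\subset\mathcal S$. If $t_{\rm cov}\gtrsim N\log^2N$ and $\kappa\le c_0$, the lower bound in (6) also holds for $\mathcal B$, with constants depending on $M$ and $\delta$.

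To see this, let $m_\xi=\mathbb E\max_i\eta_i$. For $N$ linear forms with coefficients in $[-1,1]$, Talagrand (2014, Theorem 5.4.1) gives $m_g\lesssim m_\varepsilon+\sqrt{m_\varepsilon\log N}$. For fixed $p$, the Khintchine–Kahane inequality shows that $m_g$ has the order of $\Delta^g$, which is $\gtrsim\log N$. Hence $m_\varepsilon\gtrsim m_g$, so $\Delta^\varepsilon\gtrsim\Delta^g$, and Theorem 1(b) applies.

### 4.3 Upper Bound on True Risk

The upper bound extends to instances with arbitrarily small separation. Given risk functions with $|r_j(x,y)|\le B$, let $R_j(\theta)=\mathbb E_{\mathsf P_j}\int r_j(X_j,y)\,l_j(y;\theta,X_j)\,dy$.

**Corollary 1.** Let Assumptions 1–3 hold, with $\xi=\varepsilon$ in the bounded case and $\xi=g$ in the sub-Gaussian case. For $n\ge2\tau$, with probability at least $1-\delta$, every node $i$ satisfies
$$K(\hat\theta_i^{(n)})\le\epsilon_n:=56\,C\Big(|v|_2\sqrt{p/n}+\Delta^\xi/n\Big).$$
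If $f_j(\cdot\mid x)=l_j(\cdot;\theta^*,x)$ for all $j$, then on the same event
$$\sum_jv_j\big|R_j(\hat\theta_i^{(n)})-R_j(\theta^*)\big|\le B\sqrt{2\epsilon_n}.$$

*Proof.* We have $\Lambda_i^{(n)}(\hat\theta_i^{(n)})\le0$, so the first claim follows from inequality (9) in Appendix A. In the well-specified case, Pinsker's and Jensen's inequalities give $|R_j(\psi)-R_j(\theta^*)|\le B\sqrt{2I_j(\psi)}$. Average over $v$ and apply Jensen's inequality again. ∎

**Remark 6.** For well-specified models, an additive mixing term needs no tail assumption. The argument uses Hellinger affinities, as do Nedić et al. (2017b). Put
$$H_j(\psi)=-\log\mathbb Ee^{-z_j^{(1)}(\psi)/2}\ge0,\qquad H=\min_{\psi\notin\Theta^*}\sum_jv_jH_j(\psi),\qquad w=\max_{i,j}W_{ij}.$$
All entries of $W^k$ are at most $w$ for $k\ge1$. For $n\ge2\tau$ and $\psi\notin\Theta^*$, independence, Jensen's inequality and (8) give
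$$\mathsf P\big(\Lambda_i^{(n)}(\psi)\le0\big)\le\mathbb Ee^{-\Lambda_i^{(n)}(\psi)/(2w)}\le e^{-\sum_jG^{(n)}_{ij}H_j(\psi)/w}\le e^{-nH/(4w)}.$$
So $n\ge\max\{2\tau,\,4wp_N/H\}$ suffices.

## 5 Examples

Fix $M$ and $\delta$ and use lazy simple random walk weights. The table lists orders of magnitude. The values of $\tau$ and $t_{\rm cov}$ are standard (Levin and Peres, 2017). The last two columns are the coefficients of $C/K$ in (2) and in Theorem 1.

| Network | $\tau$ | $t_{\rm cov}$ | Earlier: $(\log N)/\gamma$ | Here: $\Delta^g$ |
|---|---|---|---|---|
| Constant-degree regular expander | $\log N$ | $N\log N$ | $\log N$ | $\sqrt{\log N}$ |
| Two-dimensional torus | $N$ | $N\log^2N$ | $N\log N$ | $\log N$ |
| Cycle | $N^2$ | $N^2$ | $N^2\log N$ | $\sqrt N$ |

On the torus with $\kappa\le c_0$, Remark 5 gives
$$n_{\mathcal B}+N\asymp\frac1{N\kappa^2}+\frac{\log N}{\kappa}+N.$$
Taking $\kappa=1/N$ proves the claim in Example 1.

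On the cycle, the network term of (2) falls below $n_c$ only when $n_c\gtrsim N^5\log^2N$, whereas Theorem 3 gives the threshold $N^2$. An expander mixes in order $\log N$ rounds, yet linear speedup over the class $\mathcal S$ requires $n_c\gtrsim N\log N$.

## 6 Discussion and Future Work

After mixing, the cost of running Algorithm 1 on a network is the oscillation of its disagreement field. The learning criterion asks all nodes to be correct at once, so the relevant quantity is a maximum over nodes. This is why the cover time appears.

Our lower bounds concern Algorithm 1 and are worst-case over a class of instances. They do not apply to other rules, such as the accelerated rule of Nedić et al. (2017a) or the minimum rule of Mitra et al. (2019). Our upper bounds use Assumption 1 and a fixed network, whereas Nedić et al. (2017a) also allow conflicting local optima and time-varying graphs. It would be useful to have matching bounds in those settings, and to express $\Psi_n$ for $n<\tau$ through random walk quantities.

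## Appendix A. Proof of Theorem 1

We use four published facts. In them, $F$ is a seminorm, $q\ge2$, and $c_1>0$ is universal.

- **(F1)** For $\xi\in\{\varepsilon,g\}$, $\|\langle a,\xi\rangle\|_q\le\sqrt q\,|a|_2$. Also, $\|\langle a,g\rangle\|_q\ge c_1\sqrt q\,|a|_2$.
- **(F2)** *Contraction.* The quantity $\|F((a_m\varepsilon_m)_m)\|_q$ is nondecreasing in each $|a_m|$ (Ledoux and Talagrand, 1991).
- **(F3)** *Khintchine–Kahane inequality with Borell's constant.* For $\xi\in\{\varepsilon,g\}$, $\|F(\xi)\|_{2q}\le\sqrt{(2q-1)/(q-1)}\,\|F(\xi)\|_q\le\sqrt3\,\|F(\xi)\|_q$ (de la Peña and Giné, 1999).
- **(F4)** If $|b|_\infty\le1$ and $|b|_2^2\le q$, then $\|\langle a,\varepsilon\rangle\|_q\ge c_1\langle a,b\rangle$ (Montgomery-Smith, 1990; Hitczenko, 1993).

Lemmas 1–4 are stated and proved after the main argument.

**Part (a).** For $n\ge2\tau$, at least half of the indices $k\le n$ satisfy $k\ge\tau$. Hence

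$$G^{(n)}_{ij}\ge nv_j/4,\qquad\text{and so}\qquad (G^{(n)}I(\psi))_i\ge nK(\psi)/4, \tag{8}$$

where the second inequality uses $I(\psi)\ge0$. Apply Lemma 1 with $F=|\cdot|_\infty$, then Lemma 2, then a union bound over $\psi$. With probability at least $1-\delta$,

$$\Lambda_i^{(n)}(\psi)\ge\frac{nK(\psi)}4-14C\big(|v|_2\sqrt{np}+\Delta^\xi\big)\quad\text{for all } i\in[N],\ \psi\in\Theta. \tag{9}$$

Under the hypothesis of (a), each of the two subtracted terms is at most $nK/16$. So $\Lambda_i^{(n)}(\psi)\ge nK/8$ for $\psi\notin\Theta^*$.

**Part (b).** The upper bound follows from (a). For the lower bound, set $c_0=\min\{c_1/40,1/160\}$. Since $|v|_2^2\le|v|_\infty$, we have $\kappa\le1/160$ in the bounded case. Lemma 4 with $I=K\mathbf 1$ and $a_i=nK$ shows that

$$\text{round } n \text{ is bad whenever }\ \big\|\,|U^{(n)}|_\infty\big\|_p\ge40n\kappa. \tag{10}$$

We have $|U^{(n)}|_\infty\ge|\langle v,U^{(n)}\rangle|$ and $\langle v,U^{(n)}\rangle=\sum_{k\le n}\langle v,\xi_k\rangle$. For $\xi=g$, the $L^p$ norm of this sum is at least $c_1|v|_2\sqrt{np}$. For $\xi=\varepsilon$, apply (F4) with $b$ the largest admissible multiple of the coefficient vector. This gives the lower bound
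$$c_1\min\big\{|v|_2\sqrt{np},\ n|v|_2^2/|v|_\infty\big\},$$
and $c_1n|v|_2^2/|v|_\infty\ge40n\kappa$ by the choice of $c_0$. In both cases every round $n\le(c_1/40)^2|v|_2^2p/\kappa^2$ is bad, so

$$n_{\mathcal F}\gtrsim|v|_2^2\,p/\kappa^2. \tag{11}$$

By Lemma 2 and (10), every round with $\tau\le n\le\Delta^\xi/(160\kappa)$ is also bad. Hence $\max\{n_{\mathcal F},\tau\}\ge\Delta^\xi/(160\kappa)$. Together with (11), this proves (b).

**Part (c).** Let $\kappa>14\Psi_n$ and $\psi\notin\Theta^*$. Put $\mu=G^{(n)}I(\psi)$ and $\pi_j=v_jI_j(\psi)/K(\psi)$. Then $\pi$ is a probability vector and $\mu_i\ge K\sum_j\pi_jG^{(n)}_{ij}/v_j$. Convexity of $x\mapsto1/x$ gives
$$\frac1{\mu_i}\le\frac1K\sum_j\pi_j\frac{v_j}{G^{(n)}_{ij}},\qquad\text{so}\qquad\Big\|\max_i\frac{|U_i^{(n)}|}{\mu_i}\Big\|_p\le\frac{\Psi_n}K .$$
Apply Lemma 1 with $F(x)=\max_i|x_i|/\mu_i$. With probability at least $1-\delta/M$, all nodes have $\Lambda_i^{(n)}(\psi)\ge\mu_i(1-14\Psi_n/\kappa)>0$. A union bound shows that round $n$ is good.

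Now let $\kappa<\Psi_n/40$. If $\Psi_n$ is finite, take a maximizing $j$ and apply Lemma 4 with $I=(K/v_j)e_j$ and $a_i=KG^{(n)}_{ij}/v_j$. If some $G^{(n)}_{ij}=0$, use $I=(K/v_j)e_j$ for this $j$ and take the corresponding $a_i$ small enough. This works because $\|U_i^{(n)}\|_p>0$. ∎

**Lemma 1.** For every instance satisfying the relevant case of Assumption 3, every $\psi$ and every seminorm $F$ on $\mathbb R^N$,
$$\mathsf P\Big(F\big(\Lambda^{(n)}(\psi)-G^{(n)}I(\psi)\big)>14C\,\|F(U^{(n)})\|_p\Big)\le\delta/M.$$

*Proof.* Let $\tilde F(x_1,\dots,x_n)=F(\sum_kW^kx_k)$. Let $z$ be the array $(z^{(n-k+1)}(\psi))_{k\le n}$ and $z'$ an independent copy. By Jensen's inequality,
$$\|\tilde F(z-\mathbb Ez)\|_p\le\|\tilde F(z-z')\|_p.$$
The entries of $z-z'$ are independent and symmetric. In the bounded case their absolute values are at most $2C$, so (F2) bounds the right side by $2C\|\tilde F(\varepsilon)\|_p$.

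In the sub-Gaussian case, each entry $\zeta$ of $z-z'$ satisfies, for $u\ge0$,
$$\mathsf P\big(|\zeta|>2C(1+u)\big)\le2e^{-(1+u)^2}\le e^{-u-u^2/2}\le\mathsf P(|g_{11}|>u).$$
The last step holds because the hazard rate of a standard half-normal variable at $u$ is at most $1+u$. So we can couple the arrays entry by entry, independently, with $|z-z'|\le2C(1+|g|)$. Applying (F2) conditionally on the absolute values, and then the triangle inequality, gives
$$\|\tilde F(z-z')\|_p\le2C\big(\|\tilde F(\varepsilon)\|_p+\|\tilde F(g)\|_p\big)\le5C\|\tilde F(g)\|_p .$$
Here $\|\tilde F(\varepsilon)\|_p\le\sqrt{\pi/2}\,\|\tilde F(g)\|_p$ follows from Jensen's inequality applied to the absolute values of $g$.

Markov's inequality for the $p$-th moment finishes the proof, since $5e<14$ and $e^{-p}=\delta/M$. ∎

**Lemma 2.** For all $n$, $\big\||U^{(n)}|_\infty\big\|_p\le|v|_2\sqrt{np}+\Delta^\xi$. For $n\ge\tau$, $\big\||U^{(n)}|_\infty\big\|_p\ge\Delta^\xi/4$.

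*Proof.* We have $|U^{(n)}|_\infty\le|\langle v,U^{(n)}\rangle|+\operatorname{osc}U^{(n)}$. The first term is bounded by (F1). The vector $U^{(n)}$ differs from $\mathbb E[\eta\mid\xi_1,\dots,\xi_n]$ by a multiple of $\mathbf 1$, so Jensen's inequality gives $\|\operatorname{osc}U^{(n)}\|_p\le\Delta^\xi$.

For $n\ge\tau$, write $W^n=\frac12\Pi+\frac12Q$ with $Q$ stochastic. Then $\operatorname{osc}(W^nx)\le\frac12\operatorname{osc}x$ for all $x$. Also,
$$\eta=U^{(n)}-\langle v,U^{(n)}\rangle\mathbf 1+W^n\eta',$$
where $\eta'$ has the law of $\eta$. Hence $\Delta^\xi\le2\big\||U^{(n)}|_\infty\big\|_p+\Delta^\xi/2$. ∎

**Lemma 3.** Let $Z=F(\xi)$ for a nonzero seminorm $F$, and let $q\ge\log400$. Then $\mathsf P(Z>\|Z\|_q/4)\ge8e^{-q}$.

*Proof.* Put $u=q/2\ge2$. By (F3), $\|Z\|_u/2>\|Z\|_q/4$. The Paley–Zygmund inequality for $Z^u$ and (F3) give
$$\mathsf P\big(Z>\|Z\|_u/2\big)\ge(1-2^{-u})^2\Big(\frac{\|Z\|_u}{\|Z\|_q}\Big)^{q}\ge\frac9{16}\,3^{-q/2}.$$
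This is at least $8e^{-q}$, because $(e/\sqrt3)^q>14.8$ for $q\ge\log400$. ∎

**Lemma 4.** Let $I\in[0,\infty)^N$ satisfy $\langle v,I\rangle\ge K$. If $\mathcal F=\mathcal B$, assume also that $|I|_\infty\le C/10$. Let $a_1,\dots,a_N$ be positive numbers with $a_i\ge(G^{(n)}I)_i$. If
$$C\,\Big\|\max_i|U_i^{(n)}|/a_i\Big\|_p\ge40,$$
then round $n$ is bad for $\mathcal F$.

*Proof.* Put $s=C/10$. We first construct an instance with $z_j^{(k)}(\psi)=I_j+s\xi_{kj}(\psi)$ for $\psi\ne\theta^*$, where the arrays $\xi(\psi)$ are independent copies of $\xi$.

For $\mathcal S$, let the labels lie in $\mathbb R^{M-1}$, with coordinates indexed by $\psi\neq\theta^*$, and take
$$l_j(\cdot;\theta^*)=\mathcal N(0,\mathrm{Id}),\qquad l_j(\cdot;\psi)=\mathcal N(se_\psi,\mathrm{Id}),\qquad f_j=\mathcal N\big((s/2-I_j/s)\mathbf 1,\mathrm{Id}\big).$$
Then $z_j(\psi)=s^2/2-sY_\psi$ has the required law.

For $\mathcal B$, let $X$ be uniform on $\{\pm1\}^{M-1}$. Let the label space be $\{0,1\}$, with true label always $1$. Take
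$$l_j(1;\theta^*,x)=\tfrac12e^{-C/5},\qquad l_j(1;\psi,x)=\tfrac12e^{-C/5-I_j-sx_\psi},$$
and $l_j(0;\cdot)=1-l_j(1;\cdot)$. Since $|I_j+sx_\psi|\le C/5$ and $2-e^{-t}\le e^t$, all likelihood values lie in $[\frac12e^{-2C/5},\frac12e^{2C/5}]$. So the boundedness condition holds.

In both constructions $I(\psi)=I$ is nonnegative and nonzero. Thus $\Theta^*=\{\theta^*\}$ and the instance lies in $\mathcal F$.

By (4), $\Lambda^{(n)}(\psi)$ has the law of $G^{(n)}I+sU^{(n)}$. Since $p\ge\log400$, Lemma 3 shows that with probability at least $8e^{-p}$ some $i$ has $s|U_i^{(n)}|>a_i$. By symmetry, with probability at least $4e^{-p}=4\delta/M$ some $i$ has $\Lambda_i^{(n)}(\psi)<0$. Such a node does not output $\theta^*$. These events are independent over $\psi$, so the error probability is at least
$$1-(1-4\delta/M)^{M-1}\ge1-e^{-2\delta}>\delta.\qquad∎$$

## Appendix B. Proof of Theorem 2

Throughout this appendix, $\xi=\varepsilon$, $v=\mathbf 1/N$ and $y=\gamma p_N$.

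**Upper bound.** The rows of $W^k-\Pi=(W-\Pi)^k$ have Euclidean norm at most $(1-\gamma)^k$. In particular, $\tau\le\lceil\gamma^{-1}\log(2N)\rceil\lesssim T_3$.

Let $m=\lfloor\gamma^{-1}\log(1+\sqrt y)\rfloor$, and let $\tilde\eta$ be the part of $\eta$ with $k>m$. Each term of $\eta$ has oscillation at most $2$, so $\operatorname{osc}\eta\le2m+2|\tilde\eta|_\infty$. By (F1),
$$\big\||\tilde\eta|_\infty\big\|_p\le N^{1/p_N}\max_i\|\tilde\eta_i\|_{p_N}\le e\sqrt{p_N/\gamma}\;e^{-\gamma(m+1)}\le\frac e\gamma\cdot\frac{\sqrt y}{1+\sqrt y}.$$
Since $x/(1+x)\le\log(1+x)$, we get $\Delta^\varepsilon\le8\gamma^{-1}\log(1+\sqrt y)$. Now apply Theorem 1(a).

**The hard network.** There is a universal integer $d\ge2$ with the following property. For every $N$, some symmetric stochastic matrix $A$ has positive diagonal, at most $d$ nonzero entries per row, and $\|A-\Pi\|_{\rm op}\le1/2$. For large $N$, take a fixed power of the lazy walk on a 4-regular expander with $N$ vertices (Alon, 2021). For bounded $N$, take $A=\Pi$. Set
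$$W=(1-2\gamma)\,\mathrm{Id}+2\gamma A.$$
Then $W\in\mathcal W_\gamma$ and $W_{ii}\ge1/2$, so $W$ is positive semidefinite.

The ball $\mathsf B(i,r)$ of radius $r$ in the graph of $A$ has at most $d^r$ nodes. In $k$ steps, the $W$-walk makes $\mathrm{Bin}(k,2\gamma)$ steps of the $A$-walk. Therefore

$$\sum_{j\notin\mathsf B(i,r)}(W^k)_{ij}\le\mathsf P\big(\mathrm{Bin}(k,2\gamma)\ge r+1\big). \tag{12}$$

**The term $T_1$.** The bound $n_{\mathcal B}\gtrsim T_1$ is (11).

**The term $T_3$.** Let $r=\lfloor\log_d(N/2)\rfloor$. Then $|\mathsf B(1,r)|\le N/2$ and $d^{2(r+1)}>N$. Let $I_j=0$ on $\mathsf B(1,r)$ and $I_j=2K$ elsewhere. Then $\langle v,I\rangle\ge K$ and $|I|_\infty\le C/10$.

Consider any round $n\le(r+1)/(2ed^8\gamma)$. Since $\gamma\ge N^{-3}$, we have $n\le N^4$. For $k\le n$, the right side of (12) is at most
$$\Big(\frac{2e\gamma n}{r+1}\Big)^{r+1}\le d^{-8(r+1)}\le N^{-4}.$$
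Hence $(G^{(n)}I)_1\le2K$. Also, $\|U_1^{(n)}\|_p\ge\|U_1^{(n)}\|_2\ge W_{11}\ge1/2$.

Apply Lemma 4 with $a_1=2K$ and $a_i=2Kn$ for $i\ne1$. Its hypothesis holds because $1/(4\kappa)\ge40$. So all these rounds are bad, and $n_{\mathcal B}\gtrsim(r+1)/\gamma\gtrsim T_3$.

**The term $T_2$.** By (5), we may assume $y\le N^2$. Now let $r\ge0$ be the largest integer with $d^{8r}\le\max\{1,y\}$. Then $d^{2r}\le\sqrt N$. Put
$$m=\Big\lfloor\frac{r+1}{4\gamma}\Big\rfloor\ge\frac{r+1}{8\gamma}.$$
Choosing centers greedily gives a set $J$ of at least $N/d^{2r}\ge\sqrt N$ nodes whose balls of radius $r$ are disjoint. For $i\in J$, define the independent variables
$$V_i=\sum_{k\le m}\ \sum_{j\in\mathsf B(i,r)}(W^k)_{ij}\,\varepsilon_{kj}.$$

For $k\le m$, Markov's inequality bounds (12) by $1/2$. So $V_i$ has at most $md^r$ coefficients, and they sum to at least $m/2$. Let $q=p+\log|J|$, so that $q\ge p_N/2$. Fact (F4) with a constant vector $b$ gives
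$$\|V_i\|_q\ge h:=\frac{c_1}2\min\Big\{m,\ \sqrt{mq/d^r}\Big\}.$$
By Lemma 3, $\mathsf P(|V_i|>h/4)\ge8e^{-p}/|J|$. By independence,
$$\mathsf P\Big(\max_{i\in J}|V_i|>h/4\Big)\ge1-\exp(-8e^{-p})\ge e^{-p}.$$
Lemma 5 below now gives $\big\||U^{(n)}|_\infty\big\|_p\ge h/(4e)$ for every $n\ge m$.

We claim that $h\gtrsim\gamma^{-1}\log(1+\sqrt y)$.

- If $y\le1$, then $r=0$ and $m\asymp1/\gamma$, so $h\gtrsim\sqrt y/\gamma$.
- If $y>1$, then $md^r\le d^{2r}/(4\gamma)\le p_N/4\le q$, so $h\gtrsim m\gtrsim(r+1)/\gamma$. Since $d^{8(r+1)}>y$, we have $r+1\gtrsim\log(1+\sqrt y)$.

By (10), every round with $m\le n\le h/(160e\kappa)$ is bad. Hence $n_{\mathcal B}+m\gtrsim T_2$. Finally, $m\lesssim T_3\lesssim n_{\mathcal B}$, so $n_{\mathcal B}\gtrsim T_2$. ∎

**Lemma 5.** Let $(U_i)_{i\in J}$ be finitely many linear forms in $\xi\in\{\varepsilon,g\}$, and let $(E_i)_{i\in J}$ be disjoint sets of coordinates. Let $V_i$ consist of the terms of $U_i$ whose coordinates lie in $E_i$. Then $\|\max_i|V_i|\|_p\le\|\max_i|U_i|\|_p$.

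*Proof.* This is the usual diagonal averaging argument. Let $\xi^s$ be obtained from $\xi$ by multiplying the coordinates in each $E_i$ by an independent uniform sign $s_i$. Then $\xi^s$ has the law of $\xi$, and $V_i(\xi)=\mathbb E_s[s_iU_i(\xi^s)]$. So $\max_i|V_i(\xi)|\le\mathbb E_s\max_i|U_i(\xi^s)|$, and Jensen's inequality applies. ∎

## Appendix C. Proof of Theorem 3

Here $\xi=g$, and the eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[0,1)$. We use the following comparison for centered Gaussian vectors:

$$\operatorname{Cov}X\preceq\operatorname{Cov}X'\quad\Longrightarrow\quad\|\operatorname{osc}X\|_p\le\|\operatorname{osc}X'\|_p. \tag{13}$$

It follows from Jensen's inequality, because $X'$ has the law of $X$ plus an independent centered Gaussian vector.

**The free field.** Let $\phi$ be a centered Gaussian vector whose covariance is the pseudoinverse $(\mathrm{Id}-W)^+$. This is the zero-sum Gaussian free field of the network with conductances $W_{ij}$, whose total conductance is $N$. The quantity $\mathbb E(\phi_i-\phi_j)^2$ is the effective resistance between $i$ and $j$, which equals their commute time divided by $N$. Hence

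$$t_{\rm hit}/N\le\max_{i,j}\mathbb E(\phi_i-\phi_j)^2\le2t_{\rm hit}/N. \tag{14}$$

By Ding et al. (2012, Theorem 1.9, combined with the majorizing measure theorem), the cover time of any finite connected network has the order of its total conductance times $(\mathbb E\max_i\phi_i)^2$. So $\mathbb E\operatorname{osc}\phi\asymp\sqrt{t_{\rm cov}/N}$. Using Gaussian concentration for the upper bound and (F1) for the lower bound,

$$\|\operatorname{osc}\phi\|_p\asymp\mathbb E\operatorname{osc}\phi+\sqrt p\,\max_{i,j}\|\phi_i-\phi_j\|_2\asymp\sqrt{\frac{t_{\rm cov}+p\,t_{\rm hit}}N}. \tag{15}$$

**Comparison with the disagreement field.** Take an eigenvector of $W$ in $\mathbf 1^\perp$ with eigenvalue $\lambda$. On it, $\operatorname{Cov}\eta$ acts as $\lambda^2/(1-\lambda^2)$ and $\operatorname{Cov}\phi$ acts as $1/(1-\lambda)$. Both matrices vanish on $\mathbf 1$. Since
$$\frac{\lambda^2}{1-\lambda^2}\le\frac1{1-\lambda}\le2+\frac{2\lambda^2}{1-\lambda^2},$$
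comparison (13) gives
$$\Delta^g\le\|\operatorname{osc}\phi\|_p\le\sqrt2\,\Big(2\big\||g_1|_\infty\big\|_p+\Delta^g\Big).$$

The coordinates of $\eta$ sum to zero, so $\operatorname{osc}\eta\ge|\eta|_\infty$. Condition on $g_1$, and then apply Lemma 5 with singleton sets. This gives
$$\Delta^g\ge\big\||(W-\Pi)g_1|_\infty\big\|_p\ge\Big(\frac12-\frac1N\Big)\big\||g_1|_\infty\big\|_p\ge\frac16\big\||g_1|_\infty\big\|_p .$$
Therefore $\Delta^g\asymp\|\operatorname{osc}\phi\|_p$. By (15), this proves the formula for $\Delta^g$ and shows that $\Delta^g/\kappa\asymp\sqrt{n_ct_*}$. Theorem 1(b) now yields (6).

**Upper bound in (7).** For $\lambda\in[0,1)$ we have $t\lambda^t\le1/(1-\lambda)$, so $0\preceq W^t-\Pi\preceq t^{-1}\operatorname{Cov}\phi$. Since $\phi_i=N^{-1}\sum_j(\phi_i-\phi_j)$, (14) gives $\mathbb E\phi_i^2\le2t_{\rm hit}/N$. The entries of a positive semidefinite matrix are bounded in absolute value by its largest diagonal entry, so
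$$|(W^t)_{ij}-1/N|\le\frac{2t_{\rm hit}}{Nt}.$$
Hence $\tau\le\lceil4t_{\rm hit}\rceil\lesssim t_*$, and (6) gives $n_{\mathcal S}\lesssim n_c+t_*$.

**Lower bound in (7).** Let $n=n_{\mathcal S}$, which is a good round. Apply the contrapositive of Lemma 4 with $I=NKe_j$, letting $a_i$ decrease to $(G^{(n)}I)_i$. This gives
$$C\,\|U_i^{(n)}\|_p\le40NK\,G^{(n)}_{ij}\qquad\text{for all } i,j.$$
Each row of $W^k$ has squared Euclidean norm at least $1/N$, so (F1) gives $\|U_i^{(n)}\|_p\ge c_1\sqrt{pn/N}$. Therefore, entrywise,
$$G^{(n)}/n\ge\beta\,\Pi,\qquad\text{where }\ \beta=\frac{c_1}{40}\sqrt{n_c/n}.$$

Comparing row sums gives $\beta\le1$, and so $n\gtrsim n_c$. The matrix $G^{(n)}/n-\beta\Pi$ is nonnegative with row sums $1-\beta$. Hence every eigenvalue $\lambda$ of $W$ on $\mathbf 1^\perp$ satisfies
$$\lambda^{2n}\le\frac1n\sum_{k=1}^n\lambda^k\le1-\beta.$$

The covariance of $(\mathrm{Id}-\Pi)U^{(n)}$ has eigenvalues $\lambda^2(1-\lambda^{2n})/(1-\lambda^2)$ on $\mathbf 1^\perp$, so it dominates $\beta\operatorname{Cov}\eta$. By (13) and (10),
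$$\sqrt\beta\,\Delta^g\le\|\operatorname{osc}U^{(n)}\|_p\le80n\kappa .$$
Squaring and using $\Delta^g/\kappa\asymp\sqrt{n_ct_*}$ gives $\sqrt{n_c/n}\;n_ct_*\lesssim n^2$. Equivalently, $n/n_c\gtrsim(t_*/n_c)^{2/5}$. Together with $n\gtrsim n_c$, this proves (7). ∎
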